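# VARCLUST: counting clusters of unequal sizes using a Gaussian slab inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** VARCLUST selects the number of clusters of variables by a criterion, mBIC, whose prior treats all partitions into a given number of clusters alike. We ask how unequal the true clusters may be before this criterion miscounts them. For well separated clusters with Gaussian coefficients and many variables, we prove that mBIC is consistent whenever the largest cluster is at most $\sqrt{\pi e/6}=1.193\ldots$ times the average one, and that no larger constant will do. The proof rests on a new extremal property of Gaussian measure, valid in every dimension: among all sets of a given measure, the symmetric slab is the one whose conditional law is closest to a Gaussian law in relative entropy.

## 1 Introduction

The variables of a large data set often fall into groups, each driven by a few hidden factors. VARCLUST [1] looks for such groups by scoring every cluster with the PESEL criterion of [2] and subtracting the penalty $p\ln M$, where $p$ is the number of variables and $M$ the number of clusters. In [1] PESEL is shown to find the dimension of a given cluster. The choice of the number of clusters is examined only by simulation.

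This choice is delicate. Cutting a true cluster into pieces raises the log-likelihood by an amount proportional to $p$, which is also the order of the penalty. Consistency therefore depends on constants, and we need to know how much can be gained by cutting a Gaussian law into pieces and fitting a Gaussian to each.

Classification likelihoods with equal weights have long been known to favour clusters of equal size [3]. The consistency theorems of [4, 5] concern the optimum of a population criterion, and the difficulty here is to locate that optimum. The gain from cutting is the quantity used in cross-entropy clustering [6]. The standard entropy argument bounds it by $\ln m$ for $m$ pieces, which leaves no room for any imbalance. A related information bound for balanced splits of a two-component mixture is given in [7].

For a Gaussian conditioned on one arbitrary set, [8, Lemma 6] bounds the mean and covariance up to absolute constants. Recent sharp results on Gaussian partitions [9, 10] involve only the first moments of the cells. Our constant $\frac12\ln(\pi e/6)$ is the loss of scalar quantization [11], and it is the largest relative entropy from Gaussianity of a symmetric log-concave law on the line [12]. Here it appears in a lower bound, for arbitrary sets in arbitrary dimension.

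Section 2 recalls the model and the criterion. In Section 3 we state the slab inequality (Theorem 1) and deduce a bound on the gain from cutting. Section 4 gives the sharp imbalance threshold (Theorem 2) and a second threshold in terms of the entropy of the cluster sizes (Theorem 3). The detailed proofs are in the two appendices.

## 2 VARCLUST model

### 2.1 Low rank clusters

The matrix $X_{n\times p}$ has independent columns $x_1,\dots,x_p$, divided into $K$ true clusters of sizes $p_1,\dots,p_K$. Write $i(l)$ for the cluster of $x_l$. We draw the coefficients of the factors from the standard Gaussian prior on which PESEL is built. A column of cluster $i$ then has density
$$P_i=N(\mu_i,\;F_iF_i^\top+\sigma_i^2I_n),\qquad F_i\in\mathbb R^{n\times d}.$$
The rank of $F_i$ may be less than $d$.

### 2.2 The Bayesian criterion

Let $\mathcal G_{r,k}$ be the family of densities $N(\mu,WW^\top+\sigma^2I_r)$ with $W\in\mathbb R^{r\times k}$ and $\sigma>0$. Call a block of $q$ columns *wide* if $q\ge n$ and *narrow* otherwise. In a wide block the columns are fitted as a sample from $\mathcal G_{n,k}$. In a narrow block the rows are fitted as a sample from $\mathcal G_{q,k}$. With $r=\min(n,q)$, PESEL is the maximal log-likelihood minus
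$$\tfrac12\Big(rk-\tfrac{k(k+1)}2+k+r+1\Big)\ln\max(n,q).$$

A *model* is a partition of the columns into $M\le K_{\max}$ blocks $X^j$, with dimensions $1\le k_j\le d$. We require $n\ge d+2$, and that $X^j$ have more than $k_j$ columns, so that PESEL is finite. The criterion of [1] is
$$\mathrm{mBIC}=\sum_{j=1}^M\mathrm{PESEL}(X^j\mid k_j)-p\ln M-M\ln d .$$
We denote by $\hat K$ the number of blocks of a global maximizer.

## 3 Splitting a Gaussian cluster

### 3.1 One piece

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$, with density $\varphi$. If $\gamma(A)=a>0$, let $\gamma_A$ be the conditional law on $A$, and let $g_A=N(\mu_A,\Sigma_A)$ have the same mean and covariance. Put
$$D(A)=\mathrm{KL}(\gamma_A\|g_A),\qquad \Psi(A)=\mathrm{KL}(g_A\|\gamma)=\tfrac12\big(|\mu_A|^2+\operatorname{tr}\Sigma_A-N-\ln\det\Sigma_A\big).$$
The logarithm of a Gaussian density is quadratic, so
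$$\Psi(A)=\max_{g\text{ Gaussian}}\int\ln\frac g\varphi\,d\gamma_A=\ln\frac1a-D(A),\tag{3.1}$$
and the maximum is attained at $g_A$. Let $S_a=\{x:|x_1|<R\}$ be the slab of measure $a$, and set
$$\delta=\tfrac12\ln\frac{\pi e}6\approx0.1765,\qquad \kappa=e^{-\delta}\approx0.838 .$$

**Theorem 1 (Slab inequality).** *For every $N$ and every measurable $A\subset\mathbb R^N$ with $\gamma(A)=a\in(0,1)$,*
$$D(A)\ \ge\ D(S_a)\ >\ (1-a)\,\delta .$$
*Equality holds on the left only if $A$ is a rotation of $S_a$, up to a null set. Moreover $D(S_a)\to\delta$ as $a\to0$.*

*Scheme of the proof.* An extremal set is bounded by a quadric. We write its stationarity conditions in terms of the density of a Gaussian quadratic form plus independent exponential variables. Log-concavity then leaves only round cylinders and their complements. Perturbations and a passage to high dimension exclude all of these except the slab. The details are in Section 5.

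Adding exponential variables and using unimodality is a device from [13, 14]. Excluding critical sets by a second variation is in the spirit of [15].

### 3.2 Several pieces

Put $h(m)=\ln(1+\kappa(m-1))$ for $m\ge1$.

**Corollary 1.** *For Gaussian densities $P,g_1,\dots,g_m$ on $\mathbb R^N$ and $T\ge2$,*
$$\mathbb E_P\max\Big(-T,\ \max_j\ln\frac{g_j}P\Big)\le h(m).$$

*Proof.* By affine invariance take $P=\varphi$. Partition the space into $A_0,A_1,\dots,A_m$ according to which term attains the maximum, with $A_0$ corresponding to $-T$. Let $a_j=\gamma(A_j)$ and omit null cells. Theorem 1 gives
$$a_je^{\Psi(A_j)}=e^{-D(A_j)}\le\kappa^{1-a_j}\le\kappa+(1-\kappa)a_j ,$$
and this is trivial if $a_j=1$. Also $e^{-T}\le1-\kappa$. By (3.1) and Jensen's inequality, the expectation is at most
$$-a_0T+\sum_{j\ge1}a_j\Psi(A_j)\le\ln\Big(a_0e^{-T}+\sum_{j\ge1}a_je^{\Psi(A_j)}\Big)\le\ln(\kappa m+1-\kappa).\qquad\square$$

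This bound is asymptotically attained in dimension one. Cut the line into intervals $I_1,\dots,I_m$ of measure $1/m$, and let $G(m)=\frac1m\sum_j\Psi(I_j)$. Then
$$G(1)=0,\qquad G(2)=\tfrac12\ln\frac{\pi}{\pi-2},\qquad G(m)=\ln m-\delta+o(1).\tag{3.2}$$
For the last formula, write $G(m)=\ln m-\frac1m\sum_jD(I_j)$. For intervals inside a fixed compact set, the rescaled conditional densities converge uniformly to the uniform density, so $D(I_j)\to\frac12\ln(2\pi e/12)=\delta$. The other intervals form an arbitrarily small fraction of the total. They satisfy $D(I_j)\le\frac12\ln(2\pi e)$, because a log-concave density of variance one is bounded by $1$ [18, Lemma 5.5].

## 4 Theoretical guarantees

### 4.1 Consistency of mBIC

All limits are taken as $p\to\infty$. The number $n$ and the laws $P_i$ may depend on $p$.

**Assumption 1.**

- $d$ and $K\le K_{\max}$ are fixed, and $p_i/p\to w_i>0$.
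- $n\ge d+2$ and $n\ln p=o(p)$.
- $|\mu_i|$, $\|F_i\|$, $\sigma_i$ and $1/\sigma_i$ are at most $p^B$, for a constant $B$.
- $\rho(P_i,P_{i'})\to0$ for $i\ne i'$, where $\rho(P,P')=\int\sqrt{PP'}$.

The last condition says that a classifier knowing the laws makes a vanishing fraction of errors. It holds if, for each pair of clusters, the ratio of their variances in some direction tends to $0$ or $\infty$. Shared factors and nested subspaces are allowed. We say that the *factors are strong* if $\|F_i\|/\sigma_i\to\infty$ for all $i$, in operator norm.

**Theorem 2 (Imbalance threshold).** *Let Assumption 1 hold.*

1. *If $K\max_iw_i\le\sqrt{\pi e/6}$, then $\mathbb P(\hat K=K)\to1$. After relabelling, the fraction of misassigned variables tends to $0$ in probability.*
2. *For every $c>\sqrt{\pi e/6}$ there are $K$, $w$ and $M_0$ with $K\max_iw_i<c$, such that $\mathbb P(\hat K>K)\to1$ whenever the factors are strong and $K_{\max}\ge M_0$.*

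### 4.2 Models with many clusters

Let $\Delta=\sum_iw_i\ln(Kw_i)$ be the relative entropy of $w$ with respect to equal proportions.

**Theorem 3 (Entropy threshold).** *Let Assumption 1 hold.*

1. *If $\Delta<\delta$, then for any fixed $K_{\max}\ge K$, with probability tending to one,*
$$K\le\hat K\le K\,\frac{e^\delta-1}{e^{\delta-\Delta}-1}.$$
2. *If $\Delta>\delta$ and the factors are strong, there is $M_0=M_0(w)$ with the following property. For $M_0\le M\le K_{\max}$, with probability tending to one, the best model with $M$ blocks beats every model with at most $K$ blocks.*

*Scheme of the proofs.* No Gaussian density can resemble two of the laws $P_i$, so each fitted block serves one true cluster. If $m_i$ blocks serve cluster $i$, Corollary 1 limits their gain to $h(m_i)$ per variable. Slicing along the leading factor achieves $G(m_i)$. Both are compared with the cost $\ln(M/K)$. The details are in Section 6.

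**Remark 1.** Five equal clusters and a sufficiently small sixth are already miscounted when the factors are strong and $K_{\max}$ is large. Here $K\max_iw_i<1.2$, while $\Delta$ is close to $\ln1.2>\delta$. With greater imbalance, $K_{\max}=K+1$ is enough. By Propositions 1 and 2 below, it suffices that $w_iG(2)>\ln(1+1/K)$ for some $i$, as for $K=2$ and $w_1=0.81$.

**Remark 2.** The results concern the global maximizer of mBIC rather than the local search used to approximate it. The constant in Theorem 2 is the best one valid for all $K$ and $w$, and particular proportions beyond it may still be counted correctly. The underestimation reported in [1] occurs at $n=100$, $p=600$, where $n\ln p$ is not small compared with $p$.

## 5 Appendix. Proof of the Slab Inequality

We use Prékopa's theorem [17]: marginals of log-concave functions, and hence convolutions of log-concave densities, are log-concave. Let $Z\sim\gamma$ and $b(y)=e^{-y}\mathbf 1_{y>0}$.

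**Lemma 1.** *Let $Q(z)=\sum_j(\lambda_jz_j^2/2-\beta_jz_j)$ be nonconstant, with all $\lambda_j<1$. Suppose that $\mathbb E\,b(t-Q(Z))>0$ and that, for all $j$,*
$$\mathbb E[Z_j\,b(t-Q(Z))]=\mathbb E[(Z_j^2-1)\,b(t-Q(Z))]=0 .$$
*Then all $\beta_j$ vanish and all nonzero $\lambda_j$ are equal.*

*Proof.* Discard the coordinates with $\lambda_j=\beta_j=0$, and order the others so that $\lambda_1$ is smallest. Let $\xi,\xi',\xi''$ have density $b$, independently of each other and of $Z$. Write $Q=Q(Z)$. Let $v_j$ be the density of $Q+\xi+\lambda_j\xi'$, and $u_{ij}$ the density of $Q+\xi+\lambda_i\xi'+\lambda_j\xi''$.

*Stationarity.* For purely imaginary $s$, put $\chi(s)=\mathbb Ee^{-sQ}$ and $r_j=(1+s\lambda_j)^{-1}$. The transforms of $v_j$ and $u_{ij}$ are $\chi r_j/(1+s)$ and $\chi r_ir_j/(1+s)$. If some $\lambda_j=0$, then $\chi$ has Gaussian decay. Otherwise $\chi=O(|s|^{-1/2})$ and $r_j=O(|s|^{-1})$. In both cases $v_j\in C^1$, $u_{ij}\in C^2$, and
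$$v_i=u_{ij}+\lambda_ju_{ij}',\qquad \mathbb E\,b(y-Q)=v_1(y)+\lambda_1v_1'(y).\tag{5.1}$$
Gaussian integration by parts gives
$$\mathbb E[Z_je^{-sQ}]=s\beta_jr_j\chi,\qquad \mathbb E[(Z_j^2-1)e^{-sQ}]=(-s\lambda_jr_j+s^2\beta_j^2r_j^2)\chi .$$
Dividing by $1+s$ and inverting, we obtain
$$\mathbb E[Z_jb(y-Q)]=\beta_jv_j'(y),\qquad \mathbb E[(Z_j^2-1)b(y-Q)]=-\lambda_jv_j'(y)+\beta_j^2u_{jj}''(y).$$
These identities hold at every $y$, since $Q$ has no atoms and so both sides are continuous. The hypotheses now imply
$$v_j'(t)=0\ \text{ for all }j,\qquad u_{jj}''(t)=0\ \text{ if }\beta_j\ne0.\tag{5.2}$$

*Log-concavity.* Let $V$ be a convex polynomial of degree at most two, with Hessian at most $cI$, where $c>0$. The density of $V(Z)+c\xi$ is
$$c^{-1}e^{-y/c}\int\mathbf 1_{V(z)<y}\,e^{V(z)/c}\varphi(z)\,dz .$$
It is log-concave, because the integrand is log-concave in $(y,z)$. Apply this with $c=1$ to the sum of the terms of $Q$ with $\lambda_j\ge0$. If $\lambda_1<0$, apply it also with $c=-\lambda_1$ to minus the sum of the other terms. If $\lambda_1\ge0$, then $\lambda_1\xi'$ is itself log-concave or zero.

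By convolution, $v_1$ is log-concave. By (5.1) and (5.2), $v_1(t)>0$ and $v_1'(t)=0$. Hence $t$ is a global maximum point of $v_1$.

*Claim: for no $j$ do $u_{1j}'(t)$ and $u_{1j}''(t)$ both vanish.* Suppose they do. If $\lambda_j\neq0$, then (5.1) gives
$$v_1(t)=u_{1j}(t)=\mathbb E\,v_1(t-\lambda_j\xi'').$$
So $v_1$ equals its maximum on a half-line, which is impossible for a density.

If $\lambda_j=0$, then $\beta_j\ne0$ and $u_{1j}(y)=v_1(y)=\mathbb E\,\tilde v(y+\beta_jZ_j)$. Here $\tilde v$ is the density obtained by omitting the term $-\beta_jZ_j$, and it is log-concave by the same argument. Put $\psi(z)=\tilde v(t+\beta_jz)/v_1(t)$. Differentiating the Gaussian kernel, we see that $v_1'(t)=v_1''(t)=0$ gives
$$\mathbb E[(\psi(Z_j)-1)\,q(Z_j)]=0\quad\text{for every polynomial $q$ of degree at most two.}$$
The set $\{\psi>1\}$ is an interval, and it is bounded since $\psi$ is Lebesgue integrable. Choose $q$ positive inside it and negative outside its closure, or $q=-1$ if it has no interior. Then $(\psi-1)q\ge0$ almost everywhere, so $\psi=1$ almost everywhere. This contradicts integrability and proves the claim.

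*Conclusion.* Write $u=u_{1j}=u_{j1}$. By (5.1) and (5.2),
$$u'(t)+\lambda_ju''(t)=0=u'(t)+\lambda_1u''(t).$$
The claim forces $\lambda_j=\lambda_1$, and so $u=u_{jj}$. If $\beta_j\neq0$, then (5.2) gives $u''(t)=0$ and hence $u'(t)=0$, again contrary to the claim. $\square$

**Lemma 2.** *Let $r=(x_1^2+\dots+x_k^2)^{1/2}$ and $0<R<\infty$. Neither $\{r<R\}$ with $k\ge2$, nor $\{r>R\}$ with $k<N$, maximizes $\Psi$ among sets of its measure.*

*Proof.* Let $A$ be such a set and $a=\gamma(A)$. Under $\gamma_A$ the first $k$ coordinates have a common variance $s^2$. The density $f$ of $r$ under $\gamma$ satisfies $(rf)'=(k-r^2)f$, so
$$Rf(R)=ak\,|1-s^2| .$$
Let $U(x)$ be the measure of the set of the same type as $A$ whose boundary passes through $x$. Then $A=\{U<a\}$. The variable $U$ is uniform on $(0,1)$ and independent of $(\omega,x_{k+1},\dots,x_N)$, where $\omega=(x_1,\dots,x_k)/r$. The function $L=\ln(g_A/\varphi)$ is a smooth function of $U$, whose derivative at $a$ is
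$$-\frac{R|1-s^2|}{s^2f(R)}=-\frac{R^2}{aks^2}.$$

Let $\eta$ be a bounded centred function of $(\omega,x_{k+1},\dots,x_N)$. For small $\varepsilon$, the set $A_\varepsilon=\{U<a+\varepsilon\eta\}$ has measure $a$, and
$$\int L\,d\gamma_{A_\varepsilon}=\Psi(A)-\frac{\varepsilon^2R^2\,\mathbb E\eta^2}{2a^2ks^2}+O(\varepsilon^3).$$
Let $q$ be a polynomial of degree at most two, with mean $0$ and variance $1$ under $g_A$. Put $\theta=\int q\,d\gamma_{A_\varepsilon}=O(\varepsilon)$. Using the Gaussian density proportional to $e^{\theta q}g_A$ in (3.1), we get
$$\Psi(A_\varepsilon)-\Psi(A)\ge\frac{\theta^2}2-\frac{\varepsilon^2R^2\,\mathbb E\eta^2}{2a^2ks^2}+O(\varepsilon^3).\tag{5.3}$$

**Case $A=\{r<R\}$.** Take $\eta=\omega_1\omega_2$ and $q=x_1x_2/s^2$. Then $\mathbb E\eta^2=1/(k(k+2))$ and $\theta=\varepsilon R^2\mathbb E\eta^2/(as^2)+O(\varepsilon^2)$. The coefficient of $\varepsilon^2$ in (5.3) has the sign of $R^2-(k+2)s^2$. This is positive: $R^2/(k+2)$ is the coordinate variance of the uniform law on the ball, and $\varphi$ is strictly decreasing in the radius.

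**Case $A=\{r>R\}$.** Take $q=x_{k+1}$ and $\eta=q\mathbf 1_{|q|\le C}$. Then $\theta=\varepsilon\mathbb E\eta^2/a$, and the coefficient has the sign of $\mathbb E\eta^2-R^2/(ks^2)$. It is positive for large $C$, because $ks^2=\mathbb E[r^2\mid r>R]>R^2$. $\square$

**Lemma 3.** *The function $J(a)=D(S_a)$ is strictly concave on $(0,1)$, with $J(0+)=\delta$ and $J(1-)=0$.*

*Proof.* Let $v$ and $W$ be the mean and variance of $x_1^2$ under $\gamma_{S_a}$. Then $J=-\ln a-\frac12(v-1-\ln v)$. The limits follow from $v\sim\pi a^2/6$ as $a\to0$ and $v\to1$ as $a\to1$. Differentiation in $a$ and integration by parts give
$$av'=R^2-v,\qquad aW'=(R^2-v)^2-W,\qquad W=2v-(1-v)(R^2-v).$$
Hence $J'=-W/(2av)$. With $y=R^2/v$,
$$a\Big(\ln\frac W{av}\Big)'=\frac{v^2(y-1)^2}W-(y+1).$$
The conditional law of $x_1$ is a mixture of uniform laws on symmetric subintervals of $[-R,R]$. Its fourth moment is therefore at most $\frac35R^2v$, so $0<W\le v^2(\frac35y-1)$. Finally,
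$$(y-1)^2-(y+1)\big(\tfrac35y-1\big)=\tfrac25\big((y-2)^2+1\big)>0 .$$
Thus $W/(av)$ is strictly increasing and $J'$ is strictly decreasing. $\square$

**Proof of Theorem 1.** Fix $a$. By (3.1), we must maximize $\Psi$. Extend $\Psi$ to the laws $f\gamma/a$, where $0\le f\le1$ and $\int f\,d\gamma=a$. These functions form a weak-\* compact set on which $\Psi$ is continuous, so a maximizer exists.

Let $f$ be any maximizer, $g$ its fitted Gaussian, and $L=\ln(g/\varphi)$. The maximum is at least $\Psi(S_a)>0$, so $L$ is a nonconstant polynomial and its level sets are null. Every competitor $\tilde f$ satisfies
$$\int\tilde fL\,d\gamma\le a\Psi(\tilde f)\le a\Psi(f)=\int fL\,d\gamma .$$
By the Neyman–Pearson lemma, $f$ is almost everywhere the indicator of a set $A=\{L>\tau\}$.

Rotate so that $g=N(\mu,\operatorname{diag}(s_j^2))$, and write $x_j=\mu_j+s_jz_j$. Then $L=\text{const}-Q(z)$, with $Q$ as in Lemma 1 for $\lambda_j=1-s_j^2$ and $\beta_j=\mu_js_j$. So $A=\{Q<t\}$ for some $t$. Since $\varphi=ge^{-L}$, the density of $z$ under $\gamma_A$ is proportional to $\varphi(z)\,b(t-Q(z))$. By the definition of $g$, this density has mean zero and identity covariance.

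Lemma 1 now shows that, after a rotation, $A$ is $\{r<R\}$ or $\{r>R\}$ for some $k$. By Lemma 2, $A$ is a slab or the complement $C_N$ of a centred ball in $\mathbb R^N$.

We exclude $C_N$ for large $N$. Let $\alpha$ be the conditional mean of the upper half-line of Gaussian measure $a$. The variables $Y_N=(|Z|^2-N)/\sqrt{2N}$ are bounded in $L^2$ and asymptotically standard normal, so $\mathbb E[Y_N\mid C_N]\to\alpha$. The coordinate variance on $C_N$ is therefore $s^2=1+(\alpha+o(1))\sqrt{2/N}$, and
$$\Psi(C_N)=\tfrac N2(s^2-1-\ln s^2)\longrightarrow\alpha^2/2 .$$
A half-space of measure $a$ has $\Psi=\alpha^2/2+\frac12(v-1-\ln v)$, where its conditional variance $v<1$ does not depend on $N$. This is strictly larger than the limit.

Hence for all large $N$ the maximizers are exactly the slabs. The same then holds in every dimension, since replacing $A$ by $A\times\mathbb R^{N'}$ changes neither its measure nor $\Psi$. Lemma 3 gives the remaining assertions. $\square$

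## 6 Appendix. Proofs of the Threshold Theorems

Put $\ell_0=\sum_l\ln P_{i(l)}(x_l)$, and call $(\mathrm{mBIC}-\ell_0)/p$ the *score* of a model. Constants $C$ do not depend on $n$ or $p$.

**Lemma 4.** *For every $\eta>0$ there is $c(\eta)>0$, independent of the dimension, such that Gaussian densities with $\rho(g,P)\ge\eta$ and $\rho(g,P')\ge\eta$ satisfy $\rho(P,P')\ge c(\eta)$.*

*Proof.* For $P=N(\mu,\Sigma)$ and $P'=N(\mu',\Sigma')$,
$$-\ln\rho(P,P')=\tfrac14(\mu-\mu')^\top(\Sigma+\Sigma')^{-1}(\mu-\mu')+\tfrac12\sum_j\ln\frac{1+\theta_j}{2\sqrt{\theta_j}},$$
where the $\theta_j$ are the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. The summand is nonnegative, tends to infinity at $0$ and $\infty$, and is comparable to $(\theta_j-1)^2$ on compact subsets of $(0,\infty)$.

By affine invariance take $g=\varphi$. Applied to $(g,P)$, the formula bounds $\|\Sigma\|$, $\|\Sigma^{-1}\|$, $|\mu|$ and $\|\Sigma-I\|_{\rm HS}$ in terms of $\eta$. The same holds for $P'$. Hence the $\theta_j^{\pm1}$, the sum $\sum_j(\theta_j-1)^2$ and the mean term for $(P,P')$ are all bounded in terms of $\eta$. $\square$

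**Proposition 1.** *Let Assumption 1 hold. Fix $T\ge2$ and $\varepsilon>0$, and set $h(0)=-T$. With probability tending to one, every model admits a map $\iota$ from its $M$ blocks to the true clusters such that*
$$\text{score}+\frac{\mathrm{Err}}p\le\sum_iw_i\,h(m_i)-\ln M+\varepsilon .\tag{6.1}$$
*Here $m_i=|\iota^{-1}(i)|$, and $\mathrm{Err}$ counts the columns whose block is not mapped to their true cluster.*

*Proof. Step 1: discretization.* In a block of dimension $k$, let $\nu_1\ge\nu_2\ge\dots$ be the eigenvalues of the sample covariance. By [16], the likelihood is maximized at the sample mean, with $\hat\sigma^2$ the average of the $\nu_j$ for $j>k$, and with $\|\hat W\|^2\le\nu_1$. With probability tending to one, all entries of $X$ are at most $p^C$ in absolute value. The same is then true of all fitted parameters.

We also need $\hat\sigma\ge p^{-C}$ for all blocks at once. Let $H$ be a fixed $(k+2)\times(k+1)$ matrix with orthonormal columns orthogonal to $(1,\dots,1)$. In a wide block, take the first $k+1$ rows of any $k+2$ columns and multiply on the right by $H$. In a narrow block, take the first $k+2$ rows of any $k+1$ columns and multiply on the left by $H^\top$. The resulting square matrix $Y$ is unaffected by centring the block, so $\hat\sigma^2\ge s_{\min}(Y)^2/(np)$.

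In law, $Y$ is $p^{-B}$ times a standard Gaussian matrix plus an independent matrix. The distance from one of its columns to the span of the others is thus below $u$ with probability at most $p^Bu$. The least of these distances is at most $\sqrt{k+1}\,s_{\min}(Y)$. There are $O(p^{d+2})$ matrices $Y$, so a union bound with $u=p^{-B-d-3}$ gives the required estimate.

In this range of parameters, the log-likelihood of a block has gradient at most $p^C$. Rounding to a deterministic grid of mesh $p^{-C'}$ changes it by at most $1$. There are at most $n(d+1)+1$ parameters, so the grids have at most $e^{Cn\ln p}$ points in all. Let $\mathcal N$ be the set of grid densities on $\mathbb R^n$.

*Step 2: narrow blocks.* For a fixed set of fewer than $n$ columns and a fixed grid point, the ratio of the grid likelihood to the true likelihood has mean one. There are at most $p^n$ such sets. By Markov's inequality and a union bound, all these log-ratios are at most $Cn\ln p=o(p)$, with probability tending to one.

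*Step 3: a uniform bound.* Given $g_1,\dots,g_M\in\mathcal N$, let $\iota(j)$ be an index $i$ maximizing $\rho(g_j,P_i)$. By Lemma 4 and Assumption 1, $\rho(g_j,P_i)\to0$ for $i\ne\iota(j)$, uniformly in $g_j$. Put $L_{ij}=\ln(g_j/P_i)$ and
$$U_i=\max\Big(-T,\ \max_j\big(L_{ij}+\mathbf 1_{\iota(j)\ne i}\big)\Big).$$
Since $\max(y,0)\le e^{y/2}$,
$$U_i\le\max\Big(-T,\max_{j:\,\iota(j)=i}L_{ij}\Big)+\sum_{j:\,\iota(j)\ne i}e^{(L_{ij}+1+T)/2}.$$
As $\mathbb E_{P_i}e^{L_{ij}/2}=\rho(g_j,P_i)$, Corollary 1 gives $\mathbb E_{P_i}U_i\le h(m_i)+o(1)$, uniformly.

Moreover $\mathbb E_{P_i}e^{|U_i|}\le e^T+eK_{\max}$. Hence $\mathbb E_{P_i}e^{\theta(U_i-\mathbb EU_i)}\le e^{C\theta^2}$ for $0\le\theta\le\frac12$. By Chernoff's bound, for large $p$ the inequality
$$\frac1p\sum_lU_{i(l)}(x_l)\le\sum_iw_ih(m_i)+\frac\varepsilon2\tag{6.2}$$
fails with probability at most $e^{-cp}$, for a constant $c>0$. There are only $e^{o(p)}$ tuples $(g_j)$, so with probability tending to one (6.2) holds for all of them.

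*Step 4: conclusion.* Given a model, let $g_j$ be the rounded fit if block $j$ is wide, and any element of $\mathcal N$ otherwise. For a column in a wide block, its log-likelihood ratio plus its contribution to $\mathrm{Err}$ is at most $U_{i(l)}(x_l)$. Fewer than $nK_{\max}$ columns lie in narrow blocks, and each has $U_{i(l)}\ge-T$. All penalties are nonnegative, so Step 2 gives
$$\mathrm{mBIC}-\ell_0+\mathrm{Err}\le\sum_lU_{i(l)}(x_l)-p\ln M+O(n\ln p).$$
Together with (6.2), this proves (6.1). $\square$

**Proposition 2.** *Let Assumption 1 hold, and let $m_i\ge1$ be integers with sum $M\le K_{\max}$. Suppose that all $m_i=1$, or that the factors are strong. Then the best model with $M$ blocks has score at least*
$$\sum_iw_iG(m_i)-\ln M-o_{\mathbb P}(1).$$

*Proof.* Let $\Lambda_i=\|F_i\|^2+\sigma_i^2$ be the top eigenvalue of the covariance of $P_i$, with unit eigenvector $e_i$. Within cluster $i$, the variables $\zeta_l=\langle x_l-\mu_i,e_i\rangle/\sqrt{\Lambda_i}$ are independent and standard normal. Divide the cluster according to which of the $m_i$ intervals $I$ in (3.2) contains $\zeta_l$. With probability tending to one, all blocks are wide.

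On the block of $I$, use the density obtained from $P_i$ by replacing the law of $\zeta$ with $g_I$. It lies in $\mathcal G_{n,d}$ as soon as $\Sigma_I\Lambda_i\ge\sigma_i^2$, which holds for large $p$. Its log-ratio to $P_i$ is $\ln(g_I/\varphi)(\zeta)$. By the law of large numbers, cluster $i$ contributes $p_i(G(m_i)+o_{\mathbb P}(1))$. The PESEL penalties and $M\ln d$ are $O(n\ln p)$. $\square$

**Proof of Theorems 2 and 3.** Take $T=(2+\ln K)/\min_iw_i$. All statements below hold with probability tending to one. Only finitely many vectors $(m_i)$ occur, so $\varepsilon$ can be chosen small relative to every strict gap that appears.

By Proposition 2 with all $m_i=1$, the best score is at least $-\ln K-\varepsilon$. If some $m_i=0$ in (6.1), the score is at most $-2-\ln K+\varepsilon$, because $h(m_{i'})\le\ln M$ for the other clusters. So a maximizer has all $m_i\ge1$, and $\hat K\ge K$. Likewise, every model with at most $K$ blocks has score at most $-\ln K+\varepsilon$.

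*Theorem 2, part 1.* The hypothesis says that $\kappa w_i\le1/K$ for all $i$. If $M>K$ and all $m_i\ge1$, Jensen's inequality gives
$$\sum_iw_ih(m_i)\le\ln\Big(1+\kappa\sum_iw_i(m_i-1)\Big)\le\ln\frac MK .$$
Equality in the first step requires all $m_i$ to be equal, and hence at least $2$. In that case the second step is strict, since some $w_i\le1/K$ and $\kappa<1$. Such a model therefore loses, and $\hat K=K$. For the maximizer, $\iota$ is then a bijection and (6.1) gives $\mathrm{Err}/p\le2\varepsilon$.

*Theorem 3, part 1.* Applying Jensen's inequality to the numbers $e^{h(m_i)}/w_i$, we get
$$\begin{aligned}\sum_iw_ih(m_i)-\ln M&\le\sum_iw_i\ln w_i+\ln\frac{\kappa M+(1-\kappa)K}M\\&=-\ln K+\Delta-\delta+\ln\Big(1+(e^\delta-1)\frac KM\Big).\end{aligned}$$
This is less than $-\ln K$ when $M$ exceeds the stated bound.

*Theorem 3, part 2.* For large $M$, choose positive integers $m_i=Mw_i+O(1)$ with sum $M$. By (3.2), as $M\to\infty$,
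$$\sum_iw_iG(m_i)-\ln M\longrightarrow-\ln K+\Delta-\delta>-\ln K .$$
Proposition 2 gives the assertion for all $M\ge M_0(w)$.

*Theorem 2, part 2.* Choose integers $K'<K$ with $e^\delta<K/K'<c$. Give $K'$ clusters the weight $(1-\tau)/K'$ and the others the weight $\tau/(K-K')$. As $\tau\to0$, we have $K\max_iw_i\to K/K'<c$ and $\Delta\to\ln(K/K')>\delta$. For small $\tau>0$, part 2 of Theorem 3 applies. $\square$
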